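# Learning Postpones the Hard Tail: Sharp and Optimal Inference Scaling in a Solvable Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how pass@$k$ failure depends on training in the Latent Instance Difficulty (LID) model of Levi (2026). The main theorem of that paper states that failure is a sum of two power laws, $k^{-\beta}$ and $k^{-\gamma(N)}$, with $\gamma(N)$ specified up to a constant factor. We show that this statement fails under the model's Gamma prior, and we replace it by a two-tail law with relative error $o(1)$, uniformly over all predictors. For least squares, the second tail is an explicit multiple of $(\log k)^{-\beta/2}$. We then optimize over all learners. The best inference exponent is $\min\{\beta,\gamma_\star(N,d,k)\}+o(1)$ for an explicit $\gamma_\star$, uniformly in the sample size $N$ and the dimension $d$. It reaches $\beta$ at a sharp threshold of order $(d+\log k)\log k$ samples, whereas least squares needs more than $k$ samples even in fixed dimension. Finally, if predictions may vary between attempts, a mixture of two power laws is the minimax rate at fixed $N$, and the second exponent is exactly $N-d+1$.

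## 1 Introduction

A model can be improved by training it on more data (Kaplan et al., 2020) or by giving it more attempts at test time (Brown et al., 2024). Dividing a budget between the two requires a law for the failure probability as a joint function of the sample size $N$ and the number of attempts $k$.

Levi (2026) introduced the LID model to derive such a law. A perfect predictor in this model fails with probability of order $k^{-\beta}$. For a trained predictor with generalization loss $\mathcal L_{\rm gen}(N)$, Theorem 4.3 of that paper states that, as $k\to\infty$,
$$
\mathcal L_{\rm inf}(k;N)=Pk^{-\beta}+P_Nk^{-\gamma(N)}(1+o(1)),\qquad \gamma(N)=\Theta\big(1/\mathcal L_{\rm gen}(N)\big).\tag{1}
$$
The statement fixes $N$ and assumes a sub-Gaussian prediction error. Its derivation treats instances of small and moderate precision, but omits those of high precision. On these, a modest prediction error defeats every attempt, and they turn out to dominate. We therefore ask: *what is the correct joint law, and what is the best law that any learner can achieve?*

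**Setting.** We keep the LID model: a linear signal, Gaussian targets with a random precision, and a perfect verifier with a fixed tolerance. We derive the error distribution from the training procedure, and we make no small-tolerance approximation.

**Overview and contributions.**

- **A uniform two-tail law.** Theorem 4.2 gives the failure probability up to a factor $1+o(1)$, for every regularly varying prior and uniformly over all error distributions. With a Gaussian error, failure decays polynomially if and only if the precision is bounded. Hence (1) is false as stated (Corollary 4.3).
- **Exact constants for least squares.** The second tail has order $d^{\beta/2}N^{1-\beta}(\log k)^{-\beta/2}$, and we compute its constant (Theorem 4.5).
- **The optimal training-dependent exponent.** Theorem 4.6 gives the minimax exponent for all $N$ and $d$, and the sample size at which it saturates, including the leading constant.
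- **Two power laws with varying predictions.** At fixed $N\ge d$, the best repeated prediction fails at rate $(\log k)^{-(N-d+1)/2}$. The best list of $k$ predictions fails at rate $k^{-\beta}+k^{-(N-d+1)}$ (Theorem 4.7).

## 2 Related Work

**Generalization and error tails.** He et al. (1990) showed that least squares has poor tail behaviour under heavy-tailed noise. Zhu and Lu (2026) proved that the conditional risk of ridgeless regression has tail exponent $(|N-d|+1)/2$. The nearly singular designs behind their result also produce our exponent $N-d+1$. We show that heavy-tailed LID noise need not lower this exponent. Under Gaussian noise, Mourtada (2022) and El Hanchi et al. (2024) determined the minimax expected and quantile risks. Fisher information is classically the efficiency constant for moderate deviations of estimators (Kallenberg, 1983). We need a version with growing dimension and a random test input, and we prove it directly.

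**Inference-time scaling.** Levi (2024) and Schaeffer et al. (2025) explained pass@$k$ power laws through the lower tail of the single-trial success probability. Halder and Pehlevan (2025) studied reward-based selection in Bayesian linear regression. Chen et al. (2025) related Best-of-$k$ performance to a coverage profile and bounded it for maximum likelihood, with terms that decay as $1/\log k$. Roberts et al. (2026) fitted joint training and inference laws to language models. The closest work is Levi (2026), to which we owe the model, the intrinsic term $Pk^{-\beta}$, and the idea of two competing tails. We know of no earlier correction of (1) and no minimax analysis of this model.

Section 3 defines the model and the learners, Section 4 states the results, and Section 5 discusses them. All proofs are in the appendices.

## 3 The Latent Instance Difficulty Setting

**Definition 3.1 (LID model; Levi, 2026).** An instance is generated as follows.

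1. **Features.** $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite.
2. **Latent precision.** $\tau\sim\mathrm{Gamma}(\beta/2,1)$, independent of $x$. Put $R=\sqrt\tau$.
3. **Targets.** Given $(x,\tau)$, targets are independent draws from $\mathcal N(x^\top\theta^*,1/\tau)$.

**Comments.** (i) We measure targets in units of the global noise scale $\sigma_\eta$ of Levi (2026), so $\sigma_\eta=1$. (ii) The covariance is arbitrary, so power-law spectra are included. (iii) The label noise $\eta=y-x^\top\theta^*$ has a Student density $f$, with score $\psi$ and Fisher information $J$ given by
$$
f(y)\propto\Big(1+\frac{y^2}{2}\Big)^{-\frac{\beta+1}{2}},\qquad
\psi(y)=-\frac{f'(y)}{f(y)}=\frac{(\beta+1)y}{2+y^2},\qquad
J=\mathbb E\psi(\eta)^2=\mathbb E\psi'(\eta)=\frac{\beta(\beta+1)}{2(\beta+3)}.
$$
The functions $\psi,\psi',\psi''$ are bounded.

**Assumption 3.2 (Finite variance).** As in Levi (2026), $\beta>2$ unless stated otherwise.

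### 3.1 Training and Evaluation Setup

The learner sees $N$ independent instances with one target each, written $y=X\theta^*+\eta$. Given a fresh input $x$, it outputs a prediction $\hat y$, possibly at random. Its error $B=\hat y-x^\top\theta^*$ is independent of the test precision.

The verifier draws $k$ targets $y'_1,\dots,y'_k$ for the test instance. It accepts if $|\hat y-y'_j|\le\delta$ for some $j$, where $\delta>0$ is fixed. With $Q$ the standard normal upper tail, the failure probability is
$$
\mathcal L_{\rm inf}=\mathbb E(1-S)^k,\qquad S=Q\big(R(|B|-\delta)\big)-Q\big(R(|B|+\delta)\big).
$$
As in Levi (2026), the expectation includes the training set. We write
$$
\ell=\log k,\qquad \beta_{\rm eff}=-\frac{\log\mathcal L_{\rm inf}}{\ell},\qquad c_\delta=\sqrt{\frac2\pi}\,\delta,\qquad P=\frac{2\Gamma(\beta)}{\Gamma(\beta/2)c_\delta^\beta},\qquad \gamma_N=N-d+1 .
$$
Thus $\beta_{\rm eff}$ measures the total decay up to $k$, whereas Levi uses a slope over a window.

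Let $\mathcal L^\star(k;N,d)$ be the infimum, over all learners, of $\sup_{\theta^*\in\mathbb R^d}\mathcal L_{\rm inf}$. Learners may know $\beta,\delta,k$ and $\Sigma$, and need not be linear in $x$. Define $\mathcal L^\star_{\rm var}(k;N,d)$ in the same way for learners that output a list $\hat y_1,\dots,\hat y_k$, where trial $j$ compares $\hat y_j$ with $y'_j$.

We use three linear heads $\hat y=x^\top\hat\theta$. None of them needs $\Sigma$.

- **Least squares** is $\hat\theta=(X^\top X)^{-1}X^\top y$.
- The **posterior sampler** draws $\hat\theta$ from the density proportional to $\prod_i f(y_i-x_i^\top\theta)$. This is the flat-prior posterior of Pitman (1939).
- The **one-step learner** computes a least-absolute-deviations fit $\theta_0$ on the first $\lceil N\ell^{-1/6}\rceil$ samples. With $(X,y)$ denoting the remaining samples, it returns
$$\hat\theta=\theta_0+J^{-1}(X^\top X)^{-1}X^\top\psi(y-X\theta_0).$$
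This is Le Cam's construction (see van der Vaart, 1998, §5.7).

## 4 Theoretical Analysis of Scaling Laws

Pass@$k$ is governed by the tail of $B$, which its variance does not determine. We first compute this tail and then convert it into an inference law.

### 4.1 Training scaling law: error tails vs. $N$

For $p>-n$, let $m_n(p)=\mathbb E\chi_n^p=2^{p/2}\Gamma(\frac{n+p}2)/\Gamma(\frac n2)$. For $\gamma_N>\beta$, put
$$
K_{N,d}=\frac{m_1(\beta)^2}{\Gamma(1+\beta/2)}\cdot\frac{N\,m_d(\beta)\,m_{\gamma_N}(-\beta)}{m_N(\beta)}.
$$
For $s\ge0$, put
$$
I_d(s)=w-d-\frac d2\log\frac wd,\qquad w=\frac{d+\sqrt{d^2+4s^2}}2.\tag{2}
$$

**Proposition 4.1 (Tails of the prediction error).**

**(a) Least squares.** Fix $\epsilon\in(0,1)$. The following holds uniformly over pairs $(N,d)$ with $d\le N^{1-\epsilon}$ and $\gamma_N>\beta$. We have $K_{N,d}\asymp d^{\beta/2}N^{1-\beta}$. The ratio $t^\beta\,\mathbb P(|B|\ge t)/K_{N,d}$ is bounded on $t\ge\delta$ and tends to $1$ as $t\to\infty$.

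**(b) Fixed sample size.** Fix $N\ge d$. The posterior sampler satisfies $\mathbb P(|B|\ge t)\le Ct^{-\gamma_N}$ for all $t>0$. Every learner satisfies $\sup_{\theta^*}\mathbb P(|B|\ge t)\ge ct^{-\gamma_N}$ for $t\ge1$.

**(c) Growing sample size.** Let $k\to\infty$, with $N/(\ell(d+\ell))$ in a fixed compact subset of $(0,\infty)$. Uniformly in $N$, $d$ and $t\ge\delta$, the one-step learner satisfies
$$\mathbb P(|B|\ge t)\le2e^{-(1-o(1))I_d(t\sqrt{NJ})}+O(k^{-2\beta}).$$
Uniformly in $N$, $d$, the learner, and $t$ in any fixed interval $[\delta,t_1]$,
$$\sup_{\theta^*}\mathbb P(|B|\ge t)\ge e^{-I_d(t\sqrt{NJ})-o(\ell)}.$$

### 4.2 Inference scaling law: $\mathcal L_{\rm inf}$ vs. $k$

**An arbitrary predictor.** The first law needs neither the Gamma prior nor any moment of $B$.

**Theorem 4.2 (Uniform two-tail law).** Let $\tau>0$ have any fixed law for which $F(r)=\mathbb P(R\le r)$ is regularly varying at $0$ with index $\beta>0$. As $k\to\infty$, uniformly over all laws of $B$ independent of $\tau$,
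$$
\mathcal L_{\rm inf}=(1+o(1))\left[\Gamma(1+\beta)\,F\Big(\frac1{c_\delta k}\Big)+\mathbb E\,e^{-kQ(R(|B|-\delta))}\right].\tag{3}
$$
For the Gamma prior, the first term is asymptotic to $Pk^{-\beta}$.

The first term comes from instances whose targets are too dispersed to hit the tolerance window. The second comes from instances whose targets are too concentrated to reach it. Uniformity allows the predictor, $N$ and $d$ to vary with $k$.

**Corollary 4.3 (Gaussian error).** In Theorem 4.2, let $B\sim\mathcal N(0,v)$ with $v>0$ fixed, and let $\tau_{\max}\in(0,\infty]$ be the essential supremum of $\tau$. Then
$$\beta_{\rm eff}\to\min\Big\{\beta,\frac1{v\,\tau_{\max}}\Big\}.$$
For the Gamma prior, $\mathcal L_{\rm inf}=\exp\big(-(2+o(1))\sqrt{\ell/v}\big)$.

For bounded precision, this confirms the exponent predicted by (1) and supplies its constant. The Gamma prior with a Gaussian error also satisfies the hypotheses of Levi's theorem. There, failure decays more slowly than every power of $k$, which contradicts (1). Conditionally on the training set, every linear head $\hat\theta\ne\theta^*$ has a Gaussian error. The same obstruction therefore applies to ridge regression and to minimum-norm interpolation.

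The correct form of the rule $\beta_{\rm eff}=\min\{\beta,\gamma\}$ is the following.

**Corollary 4.4 (Effective exponent).** For the Gamma prior, put $\zeta(t)=2/(t-\delta)^2$ and
$$\gamma(B,k)=\inf_{t>\delta}\Big\{\zeta(t)-\frac{\log\mathbb P(|B|\ge t)}{\ell}\Big\}.$$
Uniformly over the law of $B$, we have $\beta_{\rm eff}=\min\{\beta,\gamma(B,k)\}+o(1)$. Along any sequence with $\liminf\gamma(B,k)>\beta$, we have $\mathcal L_{\rm inf}\sim Pk^{-\beta}$.

**Least squares.** From here on we work with Definition 3.1.

**Theorem 4.5 (Two-tail law for least squares).** Fix $\epsilon\in(0,1)$. As $k\to\infty$, uniformly over $d\le N^{1-\epsilon}$ with $\gamma_N>\beta$,
$$
\mathcal L_{\rm inf}=(1+o(1))\left[Pk^{-\beta}+\frac{\Gamma(\beta)}{\Gamma(\beta/2)}\,\frac{K_{N,d}}{(2\log k)^{\beta/2}}\right].
$$

At fixed $d$, least squares thus needs $N\gtrsim(k/\sqrt{\log k})^{\beta/(\beta-1)}$ samples to reach failure $O(k^{-\beta})$. An optimal learner needs only order $\log^2k$.

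**The best learner.** Define
$$
\gamma_\star(N,d,k)=\inf_{t>\delta}\left\{\frac2{(t-\delta)^2}+\frac{I_d(t\sqrt{NJ})}{\log k}\right\}.\tag{4}
$$

**Theorem 4.6 (Optimal training-dependent exponent).** As $k\to\infty$,
$$
\sup_{N,d\ge1}\left|\frac{-\log\mathcal L^\star(k;N,d)}{\log k}-\min\{\beta,\gamma_\star(N,d,k)\}\right|\longrightarrow0 .
$$
The equation $\gamma_\star(N,d,k)=\beta$ has a unique positive real solution $N_\star(d,k)$, and $N_\star\asymp(d+\log k)\log k$. For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that, uniformly in $N$ and $d$,
$$
\begin{aligned}
N\ge(1+\epsilon)N_\star&\ \Longrightarrow\ \mathcal L^\star=(1+o(1))Pk^{-\beta},\\
N\le(1-\epsilon)N_\star&\ \Longrightarrow\ \mathcal L^\star\ge k^{-\beta+c_\epsilon}\quad\text{for large }k.
\end{aligned}
$$

The two terms in (4) measure the rarity of the two events that together cause a failure. The second is the cost of a prediction error of size $t$. The first is the cost of a precision so high that no target reaches the displaced window.

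**Fixed sample size.** When $N$ is fixed, $\gamma_\star\to0$. The next theorem gives the remaining rate of decay, and shows that varying the predictions restores a power law.

**Theorem 4.7 (Minimax laws at fixed $N$).** Fix $N\ge d$. As $k\to\infty$,
$$
\mathcal L^\star(k;N,d)\asymp(\log k)^{-(N-d+1)/2},
$$
$$
\mathcal L^\star_{\rm var}(k;N,d)=(1+o(1))Pk^{-\beta}+\Theta\big(k^{-(N-d+1)}\big).
$$
In particular, $\mathcal L^\star_{\rm var}\sim Pk^{-\beta}$ if and only if $N-d+1>\beta$.

For $N\ge d+2$, least squares has the classical risk $\mathcal L_{\rm gen}=\frac2{\beta-2}\cdot\frac d{N-d-1}$. Hence $N-d+1=2+2d/((\beta-2)\mathcal L_{\rm gen})$. The relation $\gamma(N)=\Theta(1/\mathcal L_{\rm gen})$ proposed in (1) therefore holds for the optimal list of predictions.

### 4.3 Compute allocation tradeoff

Suppose that a sample costs $c_N$ and an attempt costs $c_k$, and that $Nc_N+kc_k\le\mathcal C$. We minimize pass@$k$ failure over $N\ge d$ and $k\ge1$, with one repeated prediction.

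**Proposition 4.8 (Optimal allocation).** Fix $d$ and the two costs, and let $\mathcal C\to\infty$. For least squares, the smallest failure probability is of order $\mathcal C^{1-\beta}(\log\mathcal C)^{-\beta/2}$, and the optimal share of the budget spent on training tends to $1$. The smallest minimax failure probability is $(1+o(1))P(\mathcal C/c_k)^{-\beta}$, and it is attained to this accuracy with $N=O(\log^2\mathcal C)$.

## 5 Discussion and Conclusion

The competition between an intrinsic tail and a training tail, proposed by Levi (2026), holds for every predictor. Under the Gamma prior, however, a fixed training set does not buy a fixed positive exponent. It buys a range of $k$ over which the intrinsic law holds. For an optimal learner, that range ends when $(d+\log k)\log k$ is of order $N$.

The choice of learner can reverse the allocation rule. Least squares should spend almost all of a large budget on training, while an optimal learner should spend almost all of it on attempts.

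**Limitations.** The training results use Gaussian features, and the optimal learners know the noise law. The minimax problem places no constraint on $\theta^*$, so it does not describe the benefit of spectral decay when $N<d$. Theorem 4.5 excludes the proportional regime $d\asymp N\to\infty$. Theorem 4.7 does not identify the constants of its training terms. Our results are asymptotic in $k$ and do not contradict the finite-window experiments of Levi (2026).

## Appendix A. Notation and Standard Tools

**Conventions.** Constants $c,C>0$ may depend on $\beta$, $\delta$ and any parameter declared fixed. We write $Z$ for a standard normal variable and $\phi$ for its density. The three learners commute with invertible linear changes of the features, and the lower bounds allow $\Sigma$ to be known. We may therefore take $\Sigma$ to be the identity. None of the upper bounds depends on $\theta^*$.

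**Cited results.** Besides the inequalities of Hoeffding and Bernstein, we use the following.

- **(T1)** If $F$ is regularly varying at $0$ with index $\beta$, then $\mathbb Ee^{-\lambda R}\sim\Gamma(1+\beta)F(1/\lambda)$ as $\lambda\to\infty$ (Feller, 1971, XIII.5).
- **(T2)** Let $\xi_i\ge0$ be i.i.d. with finite mean $\mu$ and a regularly varying tail $\bar G$. For fixed $n$, $\mathbb P(\sum_{i\le n}\xi_i>z)\sim n\bar G(z)$ as $z\to\infty$ (Feller, 1971, VIII.8). As $n\to\infty$, $\mathbb P(\sum_{i\le n}\xi_i-n\mu>z)\sim n\bar G(z)$ uniformly in $z\ge n$. The latter goes back to Heyde and the Nagaevs; see Ng et al. (2004).
- **(T3)** Let $(x_i,\varphi_i)$ be independent pairs, with $x_i$ an integrable random vector and $\varphi_i$ a $1$-Lipschitz function vanishing at $0$. Let $\varepsilon_i$ be independent random signs. For convex increasing $\Phi:[0,\infty)\to[0,\infty)$,
$$\mathbb E\,\Phi\Big(\sup_{\|u\|\le r}\Big|\sum_i\big(\varphi_i(x_i^\top u)-\mathbb E\varphi_i(x_i^\top u)\big)\Big|\Big)\le\mathbb E\,\Phi\Big(4r\Big\|\sum_i\varepsilon_ix_i\Big\|\Big)$$
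(Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
- **(T4)** For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Leverage.** For $N\ge d$,
$$H^2:=x^\top(X^\top X)^{-1}x\overset{\rm law}{=}\chi_d^2/\chi^2_{\gamma_N},\tag{5}$$
with independent numerator and denominator. To see this, rotate $x$ onto the first axis. The reciprocal of $[(X^\top X)^{-1}]_{11}$ is the squared distance of the first column of $X$ from the span of the others.

**The function $I_d$.** The number $w$ in (2) satisfies $w(w-d)=s^2$ and $\max\{d,s\}\le w\le d+s$. Put $\Lambda_d(u)=\frac{u-d}2-\frac d2\log\frac ud\ge0$. Differentiation gives
$$I_d(s)=\min_{u\ge d}\Big\{\frac{s^2}{2u}+\Lambda_d(u)\Big\},\quad\text{with the minimum at }u=w.\tag{6}$$
The derivative $I_d'(s)=s/w=\sqrt{1-d/w}$ is increasing and at most $1$, and $I_d(0)=0$. Together with (6), this gives
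$$\frac{s^2}{2(d+s)}\le I_d(s)\le\min\Big\{\frac{s^2}{2d},s\Big\},\qquad aI_d(s)\le I_d(as)\le a^2I_d(s)\quad(a\ge1).\tag{7}$$
Let $W$ be the inner product of two independent standard Gaussian vectors in $\mathbb R^d$. Then $\mathbb Ee^{\lambda W}=(1-\lambda^2)^{-d/2}$ for $|\lambda|<1$. Markov's inequality with $\lambda=s/w$ gives
$$\mathbb P(|W|\ge s)\le2e^{-I_d(s)}.\tag{8}$$

## Appendix B. Regression with Heavy-Tailed Labels

This appendix proves Proposition 4.1.

### B.1 Least squares

We have $B=\omega^\top\eta$ with $\omega=X(X^\top X)^{-1}x$. The vector $\omega\in\mathbb R^N$ is rotation invariant, is independent of $\eta$, and has norm $H$. Hence $|B|$ has the law of $V\|\eta\|/\sqrt N$, where $V=\sqrt N|\omega_1|$. A coordinate of a uniform unit vector has absolute $p$th moment $m_1(p)/m_N(p)$. So (5) gives
$$\mathbb EV^p=N^{p/2}\,\frac{m_1(p)\,m_d(p)\,m_{\gamma_N}(-p)}{m_N(p)}\qquad(0<p<\gamma_N).$$
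By dominated convergence,
$$\mathbb P(|\eta_1|\ge z)=\mathbb E F(|Z|/z)\sim\kappa z^{-\beta},\qquad \kappa=\frac{m_1(\beta)}{\Gamma(1+\beta/2)}.$$
With this notation, $K:=K_{N,d}=\kappa N^{1-\beta/2}\,\mathbb EV^\beta$.

For fixed $p$ and large $N$, we have $\mathbb EV^p\asymp(d/N)^{p/2}$ uniformly in $d\le N^{1-\epsilon}$. This gives the order of $K$. With $p=\beta+\beta/\epsilon$, it also gives
$$\mathbb EV^p\le C(d/N)^{\beta/2}N^{-\beta/2}\le CK.$$
Only finitely many admissible pairs $(N,d)$ remain, and for these we take $p=(\beta+\gamma_N)/2$. Thus $\mathbb EV^p\le CK$ always holds, with $p>\beta$ drawn from a finite set.

Apply (T2) to $\xi_i=\eta_i^2$, using its second part for large $N$ and its first part for the remaining $N$. It follows that
$$e(M):=\sup_{N\ge1}\ \sup_{z\ge M\sqrt N}\left|\frac{\mathbb P(\|\eta\|\ge z)}{\kappa Nz^{-\beta}}-1\right|\to0\qquad(M\to\infty).$$
Now condition on $V$ and split according to whether $V\le t/M$:
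$$
\begin{aligned}
\big|\mathbb P(|B|\ge t)-Kt^{-\beta}\big|
&\le e(M)Kt^{-\beta}+\mathbb P(V>t/M)+\kappa t^{-\beta}\,\mathbb E[V^\beta;V>t/M]\\
&\le e(M)Kt^{-\beta}+C_MKt^{-p}.
\end{aligned}
$$
A fixed large $M$ gives the bound on $t\ge\delta$. Letting $t\to\infty$ and then $M\to\infty$ gives the limit. This proves (a). ∎

### B.2 Fixed sample size

**Upper bound.** Write $f_N(y)=\prod_if(y_i)$. Given $(X,\eta)$, the error $\Delta=\hat\theta-\theta^*$ of the posterior sampler has density $f_N(\eta-Xu)/\mathcal Z$, where $\mathcal Z=\int f_N(\eta-Xu)\,du$. Almost surely $X$ has rank $d$. Then $\mathcal Z$ is finite and the integrand has a maximizer $u_0$. Taylor's theorem for its logarithm at $u_0$ gives
$$f_N(\eta-Xu)\ge f_N(\eta-Xu_0)\exp\big(-\tfrac12\|\psi'\|_\infty\|X(u-u_0)\|^2\big).$$
After integration we obtain, for every $u$,
$$\mathcal Z\ge c\det(X^\top X)^{-1/2}\max\{f_N(\eta),f_N(\eta-Xu)\}.$$
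Put $\Omega(a)=\int\min\{f_N(y),f_N(y-a)\}\,dy$. Integrating over $\eta$ shows that the unconditional density $\pi$ of $\Delta$ satisfies
$$\pi(u)\le C\,\mathbb E\big[\det(X^\top X)^{1/2}\,\Omega(Xu)\big].$$
Rotate $u$ onto the first axis, and bound $\det(X^\top X)^{1/2}$ by the product of the column norms. The first column $G$ is independent of the others and has a bounded density on $\mathbb R^N$. Therefore
$$\pi(u)\le C\,\mathbb E\big[\|G\|\,\Omega(\|u\|G)\big]\le C\|u\|^{-N-1}\int\|a\|\,\Omega(a)\,da.$$
By symmetry and the inequality $\min\{a,b\}\le a^{2/3}b^{1/3}$, the last integral satisfies
$$\iint\|y-y'\|\min\{f_N(y),f_N(y')\}\,dy\,dy'\le2\int\|y\|f_N(y)^{2/3}dy\int f_N(y')^{1/3}dy'.$$
Both factors are finite, because $f(y)\asymp(1+|y|)^{-\beta-1}$ and $\beta>2$. Integrating $\pi$ over $\|u\|\ge t$ gives $\mathbb P(\|\Delta\|\ge t)\le Ct^{-\gamma_N}$ for all $t>0$. Since $B$ has the law of $Z\|\Delta\|$ with $Z$ independent of $\Delta$, we get $\mathbb P(|B|\ge t)\le C\,\mathbb E|Z|^{\gamma_N}t^{-\gamma_N}$.

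**Lower bound.** We use the standard device of an increasingly flat Gaussian prior, as in Mourtada (2022). Draw $\theta^*\sim\mathcal N(0,\sigma^2\mathrm{Id})$, and reveal the training precisions $D=\mathrm{diag}(\tau_i)$ to the learner. Given $(X,y,D,x)$, the mean target $x^\top\theta^*$ is Gaussian with variance
$$V_\sigma=x^\top(X^\top DX+\sigma^{-2}\mathrm{Id})^{-1}x.$$
The event $\max_i\tau_i\le1$ has positive probability and is independent of $(X,x)$. On it, $V_\sigma$ increases to a limit of at least $H^2$ as $\sigma\to\infty$. By (5), for $z\ge1$,
$$\lim_{\sigma\to\infty}\mathbb P(V_\sigma>z^2)\ge c\,\mathbb P(\chi_d>1)\,\mathbb P(\chi_{\gamma_N}<1/z)\ge cz^{-\gamma_N}.\tag{9}$$
When $V_\sigma>4t^2$, every interval of length $2t$ has posterior probability below $1/2$. Taking $z=2t$ proves (b), since a supremum over $\theta^*$ is at least a prior average. ∎

### B.3 Growing sample size: upper bound

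Here $N\asymp\ell(d+\ell)$. Every bound on a random quantity in this subsection holds outside an event of probability $O(k^{-2\beta})$. Put $r=\ell^{-1/3}$, $n_0=\lceil N\ell^{-1/6}\rceil$ and $n=N-n_0\sim N$.

**The initial fit.** The error $\Delta_0=\theta_0-\theta^*$ minimizes the convex function
$$M(u)=\frac1{n_0}\sum_{i\le n_0}\big(|\eta_i-x_i^\top u|-|\eta_i|\big).$$
The function $a\mapsto\mathbb E|\eta_1-a|-\mathbb E|\eta_1|$ is even, vanishes at $0$, and has second derivative $2f$. It is therefore nonnegative, and it is at least $f(1)a^2$ on $[-1,1]$. Hence $\mathbb EM(u)\ge c_0\|u\|^2$ for $\|u\|\le1$, with $c_0>0$.

Apply (T3) with $\Phi(z)=\exp(z^2/(64r^2n_0))$. Its right side equals $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, so
$$\mathbb P\Big(\sup_{\|u\|\le r}|M(u)-\mathbb EM(u)|\ge c_0r^2\Big)\le2^{d/2}e^{-c_0^2n_0r^2/64}.$$
This is $O(k^{-2\beta})$, because $n_0r^2\ge c\ell^{1/6}(d+\ell)$. Outside this event, $M>0=M(0)$ on the sphere of radius $r$. Convexity then gives $\|\Delta_0\|\le r$.

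**The correction.** Condition on such a $\Delta_0$, and let $X,\eta$ refer to the other $n$ samples. Put
$$\xi_i=\psi(\eta_i-x_i^\top\Delta_0)-\psi(\eta_i)+Jx_i^\top\Delta_0.$$
Then
$$\hat\theta-\theta^*=\Big(\frac{X^\top X}n\Big)^{-1}\Big(\Delta_1+\frac{X^\top\xi}{nJ}\Big),\qquad\Delta_1=\frac{X^\top\psi(\eta)}{nJ}.\tag{10}$$
Rotate so that $\Delta_0=r_0e_1$ with $0\le r_0\le r$, and let $g$ be the first column of $X$. Since $\psi'$ and $\psi''$ are bounded,
$$|\xi_i|\le Cr|g_i|,\qquad \xi_i=r_0g_i\big(J-\psi'(\eta_i)\big)+O(r^2g_i^2).$$
Thus $|\mathbb Eg_i\xi_i|\le Cr^2$ and $|g_i\xi_i|\le Crg_i^2$. By Bernstein's inequality, the first coordinate of $X^\top\xi/n$ is $O(r^2+r\sqrt{\ell/n})$.

Given $(g,\eta)$, the other coordinates are independent centred Gaussians of variance $\|\xi\|^2/n^2$. Since $\|\xi\|\le Cr\|g\|=O(r\sqrt n)$, their norm is $O(r\sqrt{(d+\ell)/n})$. Altogether, $\|X^\top\xi\|/n=O(\ell^{-2/3})$.

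Next, $\Delta_1=\|\psi(\eta)\|\,G/(nJ)$ for a standard Gaussian vector $G\in\mathbb R^d$. Hoeffding's inequality gives $\|\psi(\eta)\|^2=nJ(1+O(\ell^{-1/2}))$, and so $\|\Delta_1\|=O(\ell^{-1/2})$. By (T4), the inverse matrix in (10) is within $O(\ell^{-1/2})$ of the identity in operator norm. Therefore
$$\|\hat\theta-\theta^*-\Delta_1\|=O(\ell^{-2/3}).$$
The inner product of this remainder with the independent test input is $O(\ell^{-1/6})$. With $W=x^\top G$, we conclude that
$$|B|\le(1+o(1))\frac{|W|}{\sqrt{NJ}}+O(\ell^{-1/6}).$$
For $t\ge\delta$, the event $|B|\ge t$ thus forces $|W|\ge(1-o(1))t\sqrt{NJ}$. Now (8) and (7) give the upper bound in (c). ∎

### B.4 Growing sample size: lower bound

Let $\mathcal A(u)=\int\min\{d\mathbb P_\theta,d\mathbb P_{\theta'}\}$ be the overlap of the training distributions when $\|\theta-\theta'\|=u$. By invariance it depends only on $u$.

**Reduction to testing.** Put $e(\theta,x)=\mathbb P_\theta(|\hat y-x^\top\theta|\ge t\mid x)$ and $h=2tx/\|x\|^2$. The mean targets under $\theta$ and $\theta+h$ differ by $2t$, so
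$$e(\theta,x)+e(\theta+h,x)\ge\mathcal A(2t/\|x\|).$$
Average over $\theta$ in a ball whose radius tends to infinity. For each fixed $x$, the averages of the two terms differ by a quantity tending to zero. Fatou's lemma gives
$$\sup_\theta\mathbb P_\theta(|B|\ge t)\ge\tfrac12\,\mathbb E\,\mathcal A(2t/\|x\|).\tag{11}$$

**The overlap.** We use the tilting argument of Shannon et al. (1967). After centring and discarding irrelevant coordinates, one sample has density $p_\pm(g,y)=\phi(g)f(y\pm ug/2)$. The affinity $\rho=\int\sqrt{p_+p_-}$ satisfies
$$1-\rho=\frac12\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{u^2}2\,\|(\sqrt f)'\|_2^2=\frac{Ju^2}8.$$
The density $\mu=\sqrt{p_+p_-}/\rho$ is even in $y$, while $L=\log(p_+/p_-)$ is odd in $y$. So $\mathbb E_\mu L=0$. Moreover $|L|\le\|\psi\|_\infty u|g|$, and the $g$-marginal of $\mu$ is at most $\phi/\rho$. Hence $\mathbb E_\mu L^2\le Cu^2$ for small $u$. By Jensen's inequality,
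$$\mathcal A(u)=\rho^N\,\mathbb E_{\mu^{\otimes N}}e^{-|\sum_iL_i|/2}\ge(1-Ju^2/8)^Ne^{-Cu\sqrt N}.$$
The right side is decreasing in $u$.

Let $s=t\sqrt{NJ}$, and take $w$ from (2). Then $w\ge s\to\infty$. By (6) and (7), $w-d=s^2/w\le2I_d(s)=O(\ell)$. On the event $\|x\|^2\ge w$ we have $2t/\|x\|\le2t/\sqrt w\to0$, and consequently
$$\mathcal A(2t/\|x\|)\ge e^{-s^2/(2w)-o(\ell)}.\tag{12}$$

**The test input.** Rescaling the chi-squared density by $w/d$ gives, for every $\epsilon>0$,
$$
\begin{aligned}
\mathbb P(\chi_d^2\ge w)&=(w/d)^{d/2}\,\mathbb E\big[e^{-(w/d-1)\chi_d^2/2};\ \chi_d^2\ge d\big]\\
&\ge e^{-\Lambda_d(w)-\epsilon(w-d)/2}\,\mathbb P\big(d\le\chi_d^2\le(1+\epsilon)d\big).
\end{aligned}
$$
The last probability is positive for each $d$ and tends to $1/2$ as $d\to\infty$, so it is bounded below uniformly in $d$. Since $w-d=O(\ell)$ and $\epsilon$ is arbitrary, $\mathbb P(\chi_d^2\ge w)\ge e^{-\Lambda_d(w)-o(\ell)}$. Combining this with (11), (12) and (6) completes the proof of (c). ∎

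## Appendix C. Inference Scaling for an Arbitrary Predictor

### C.1 Proof of Theorem 4.2

It suffices to prove (3) for a constant error $|B|=b$, uniformly in $b\ge0$, and then to integrate over $b$. Write $z=R(b-\delta)$. Let $L_0$ and $T=\mathbb Ee^{-kQ(z)}$ be the two terms in (3). Regular variation gives $L_0=k^{-\beta+o(1)}$, so additive errors smaller than every power of $k$ are negligible.

Suppose first that $b\ge\ell^{2/3}$. Then
$$kS\le kQ(z)\le kQ\big(R(\ell^{2/3}-\delta)\big)\to0\quad\text{almost surely}.$$
Both $\mathcal L_{\rm inf}$ and $T$ tend to $1$, uniformly in such $b$.

Now let $b<\ell^{2/3}$. For large $k$, the following three events partition the probability space.

**(i) $R\le1/\ell$.** Here $S$ is the Gaussian mass of an interval of length $2\delta R$ that lies within $2\ell^{-1/3}$ of zero. Thus $-\log(1-S)=(1+o(1))c_\delta R$ uniformly. The range $R>1/\ell$ contributes at most $e^{-ck/\ell}$ to $\mathbb Ee^{-ckR}$. So (T1) and regular variation show that this event contributes $(1+o(1))L_0$ to $\mathcal L_{\rm inf}$.

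**(ii) $R>1/\ell$ and $z\le\sqrt\ell$.** The interval $[R(b-\delta),R(b+\delta)]$ contains $[z_+,z_++\delta/\ell]$, where $z_+=\max\{z,0\}$. Hence $S\ge(\delta/\ell)\phi(\sqrt\ell+1)\ge k^{-2/3}$. The contribution to $\mathcal L_{\rm inf}$ is at most $e^{-k^{1/3}}$.

On both (i) and (ii) we have $Q(z)\ge Q(\sqrt\ell)\ge k^{-2/3}$. Their contribution to $T$ is therefore also at most $e^{-k^{1/3}}$.

**(iii) $z>\sqrt\ell$.** Here $R\ge\ell^{-1/6}$. The inequality $Q(z+h)\le e^{-zh}Q(z)$, valid for $z,h\ge0$, gives
$$(1-\epsilon_k)Q(z)\le S\le Q(z),\qquad\epsilon_k=e^{-2\delta\ell^{1/3}}.$$
If $kQ(z)\le\ell^2$, then $k\log(1-S)=-kQ(z)+O(\epsilon_k\ell^2+\ell^4/k)$. The integrands of $\mathcal L_{\rm inf}$ and $T$ then have ratio $1+o(1)$. If $kQ(z)>\ell^2$, both integrands are at most $e^{-\ell^2/2}$.

Adding the three contributions proves (3). For the Gamma prior, $F(r)\sim r^\beta/\Gamma(1+\beta/2)$, which gives $L_0\sim Pk^{-\beta}$. ∎

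**A working form.** Define $a_\pm$ by $Q(a_-)=\ell^2/k$ and $Q(a_+)=1/(k\ell)$. Both are asymptotic to $\sqrt{2\ell}$. Put
$$\Psi(a)=\mathbb P\big(R(|B|-\delta)\ge a\big).$$
The second term of (3) lies between $e^{-1/\ell}\Psi(a_+)$ and $\Psi(a_-)+e^{-\ell^2}$. Uniformly over the law of $B$, it follows that
$$(1-o(1))\big[L_0+\Psi(a_+)\big]\le\mathcal L_{\rm inf}\le(1+o(1))\big[L_0+\Psi(a_-)\big].\tag{13}$$

### C.2 Proof of Corollary 4.3

For every $r>0$,
$$\Psi(a)\ge\mathbb P(R\ge r)\,\mathbb P(|B|\ge\delta+a/r).\tag{14}$$
If $\tau_{\max}<\infty$, we also have $\Psi(a)\le\mathbb P(|B|\ge a/\sqrt{\tau_{\max}})$. Letting $a\to\infty$ and then $r^2\uparrow\tau_{\max}$ gives $-a^{-2}\log\Psi(a)\to1/(2v\tau_{\max})$, including when $\tau_{\max}=\infty$. The first claim follows from (13).

For the Gamma prior, take $r^2=a/\sqrt{2v}$ in (14). This gives $\Psi(a)\ge\exp(-(1+o(1))a\sqrt{2/v})$. Conversely, $R|B|\ge a$ implies $R^2+B^2/(2v)\ge a\sqrt{2/v}$. The left side has law $\mathrm{Gamma}(\frac{\beta+1}2,1)$, which gives the matching upper bound. Insert $a_\pm\sim\sqrt{2\ell}$ in (13). ∎

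### C.3 Proof of Corollary 4.4

The Gamma tail gives, uniformly over $t>\delta$ with $\zeta(t)\le2\beta$,
$$\mathbb P\big(R(t-\delta)\ge a_\pm\big)=\mathbb P\big(\tau\ge\zeta(t)a_\pm^2/2\big)=k^{-\zeta(t)+o(1)}.$$
For these $t$, we get $\Psi(a_+)\ge k^{-\zeta(t)-o(1)}\mathbb P(|B|\ge t)$. Other values of $t$ do not affect $\min\{\beta,\gamma(B,k)\}$. Hence (13) yields $\beta_{\rm eff}\le\min\{\beta,\gamma(B,k)\}+o(1)$.

For the converse, fix $m$ and choose $t_0<\dots<t_m=\infty$ with $\zeta(t_j)=2\beta(1-j/m)$. Splitting the range of $|B|$ at these points gives
$$
\begin{aligned}
\Psi(a_-)&\le k^{-2\beta+o(1)}+\sum_{j<m}\mathbb P(|B|\ge t_j)\,k^{-\zeta(t_{j+1})+o(1)}\\
&\le k^{-2\beta+o(1)}+m\,k^{-\gamma(B,k)+2\beta/m+o(1)}.
\end{aligned}
$$
Since $m$ is arbitrary, (13) gives the reverse inequality. If $\liminf\gamma(B,k)>\beta$, the same bound gives $\Psi(a_-)=o(k^{-\beta})$, and so $\mathcal L_{\rm inf}\sim Pk^{-\beta}$. ∎

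## Appendix D. Training-Dependent Inference Scaling

### D.1 Proof of Theorem 4.5

We have $\Psi(a)=\mathbb E\,\mathbb P(|B|\ge\delta+a/R\mid R)$. By Proposition 4.1(a), the quantity
$$a^\beta\,\mathbb P(|B|\ge\delta+a/R\mid R)/K_{N,d}$$
is at most $CR^\beta$. For each $R$, it tends to $R^\beta$ as $a\to\infty$, uniformly in $(N,d)$. Dominated convergence gives $\Psi(a)\sim K_{N,d}\,a^{-\beta}\,\mathbb ER^\beta$ uniformly. Now use $\mathbb ER^\beta=\Gamma(\beta)/\Gamma(\beta/2)$ and (13). ∎

### D.2 Proof of Theorem 4.6

Put $\nu=N/(\ell(d+\ell))$ and $z=t\sqrt\nu$. The ratios $(d+\ell)/d$ and $(d+\ell)/\ell$ are both at least $1$, and one of them is at most $2$. So (7) gives
$$c\min\{z,z^2\}\le I_d(t\sqrt{NJ})/\ell\le C\max\{z,z^2\}.\tag{15}$$
It follows that $\gamma_\star\to\infty$ as $\nu\to\infty$. Taking $t=\nu^{-1/4}$ shows that $\gamma_\star\to0$ as $\nu\to0$. Both limits are uniform in $d$ and $k$.

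**The critical range.** Suppose that $\nu$ lies in a fixed compact subset of $(0,\infty)$. By Proposition 4.1(c), the one-step learner has
$$\gamma(B,k)\ge\min\{2\beta,\gamma_\star\}-o(1).\tag{16}$$
By (15), the infimum in (4) is attained at a bounded $t$. At this $t$, the lower bound in Proposition 4.1(c) shows that every learner has some $\theta^*$ with $\gamma(B,k)\le\gamma_\star+o(1)$. Corollary 4.4 now gives the exponent formula, uniformly in this range.

**All sample sizes.** A learner may discard samples, so $-\log\mathcal L^\star/\ell$ is nondecreasing in $N$. By Theorem 4.2, it lies in $[0,\beta+o(1)]$. Given $\epsilon\in(0,1)$, choose $\nu_0<\nu_1$ so that $\gamma_\star\le\epsilon$ for $\nu\le2\nu_0$ and $\gamma_\star\ge\beta$ for $\nu\ge\nu_1/2$. For large $k$, each of the ranges $[\nu_0,2\nu_0]$ and $[\nu_1/2,\nu_1]$ is met by an integer $N$.

By the formula on $[\nu_0,\nu_1]$ and monotonicity, the exponent is at most $\epsilon+o(1)$ when $\nu<\nu_0$, and it is $\beta+o(1)$ when $\nu>\nu_1$. Since $\epsilon$ is arbitrary, the formula holds uniformly over all $N$ and $d$.

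**The threshold.** The second part of (7), together with $I_d(t\sqrt{NJ})\ge I_d(\delta\sqrt{NJ})>0$, shows that $\gamma_\star$ is continuous and strictly increasing in real $N$. The two limits above then give a unique $N_\star$, and $N_\star\asymp\ell(d+\ell)$.

At $N=N_\star$, (15) gives $I_d(t\sqrt{NJ})/\ell\ge c$ for all $t>\delta$. By (7), multiplying $N_\star$ by $1+\epsilon$ therefore raises $\gamma_\star$ by at least a constant $2c_\epsilon>0$. Multiplying it by $1-\epsilon$ lowers $\gamma_\star$ by at least such a constant.

Below the threshold, the claim follows from the exponent formula. Above it, run the one-step learner on $\lceil(1+\epsilon)N_\star\rceil$ samples. By (16) and Corollary 4.4, its failure probability is $(1+o(1))Pk^{-\beta}$. Theorem 4.2 gives the matching lower bound. ∎

### D.3 Proof of Theorem 4.7

Write $\gamma=\gamma_N$.

**One repeated prediction.** For the posterior sampler, Proposition 4.1(b) gives $\Psi(a)\le C\,\mathbb ER^\gamma\,a^{-\gamma}$. For any learner, the same proposition and (14) with $r=1$ give $\sup_{\theta^*}\Psi(a)\ge c(a+\delta)^{-\gamma}$ for $a\ge1$. By (13), $\mathcal L^\star\asymp\ell^{-\gamma/2}$.

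**Varying predictions: lower bound.** Given the predictions, the mean target and $R$, the trials are independent, and each succeeds with probability at most $c_\delta R$. For every $\theta^*$, therefore,
$$\mathbb P(\text{failure},\,R\le1)\ge\mathbb E\big[(1-c_\delta R)_+^k;\,R\le1\big]\sim Pk^{-\beta}.$$
The last step follows by substituting $R=u/k$ and using dominated convergence.

On $R>1$, use the Gaussian prior of Appendix B.2. Condition also on the learner's randomness, on $R$, and on all the test noises. Success then requires $x^\top\theta^*$ to lie in a fixed union of $k$ intervals of length $2\delta$. This has posterior probability at most $c_\delta k/\sqrt{V_\sigma}$. By (9) with $z=2c_\delta k$, the prior average of $\mathbb P(\text{failure},\,R>1)$ is at least $ck^{-\gamma}$ for large $\sigma$. Adding the two bounds gives the lower bound on $\mathcal L^\star_{\rm var}$.

**Varying predictions: upper bound.** We spread a fraction of the attempts with a logarithmic profile, an idea from search theory (Koopman, 1957).

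Fix $\epsilon\in(0,1)$ and put $q=\gamma+1$. Let $m$ be the largest integer with $6q2^m\le\epsilon k$, and put $U=2^m\delta\asymp k$. For each $i=0,\dots,m$, take $q$ copies of every offset in $\{j\delta:j\in\mathbb Z,\ |j|\le2^i\}$. This gives at most $6q2^m\le\epsilon k$ offsets. Give all remaining attempts the offset zero. Each attempt predicts $\hat y$ plus its offset, where $\hat y$ is a single prediction of the posterior sampler.

*The event $R|B|\le\epsilon$.* Each of the remaining attempts, of which there are at least $(1-\epsilon)k$, succeeds with probability at least $Q(\epsilon-\delta R)-Q(\epsilon+\delta R)$. This expression increases in $R$ and is asymptotic to $c_\delta e^{-\epsilon^2/2}R$ as $R\to0$. By (T1), failure on this event has probability at most
$$(1+o(1))\,(1-\epsilon)^{-\beta}e^{\beta\epsilon^2/2}\,Pk^{-\beta}.\tag{17}$$

*The event $R|B|>\epsilon$.* Let $n(y)$ count the grid offsets within distance $\delta$ of $y$, with multiplicity. Every level $i$ with $2^i\delta\ge|y|$ contributes at least $q$. Hence $n(y)\ge q\log_2\big(U/(\delta+|y|)\big)$, and
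$$e^{-n(y)}\le2^{-n(y)}\le\min\Big\{1,\Big(\frac{\delta+|y|}U\Big)^q\Big\}.$$
Given $(B,R)$, the success probabilities $p_j$ of the grid attempts sum to $\mathbb E_Z\,n(Z/R-B)$. By Jensen's inequality, they all fail with probability
$$\prod_j(1-p_j)\le e^{-\mathbb E_Zn(Z/R-B)}\le\mathbb E_Z\,e^{-n(Z/R-B)}.$$
On the present event, $\delta+|Z/R-B|\le Y:=\delta+|B|(1+|Z|/\epsilon)$. Proposition 4.1(b) gives $\mathbb P(Y>y)\le C_\epsilon y^{-\gamma}$ for all $y>0$. Failure on this event therefore has probability at most
$$\mathbb E\min\{1,(Y/U)^q\}=qU^{-q}\int_0^Uy^{q-1}\,\mathbb P(Y>y)\,dy\le C_\epsilon k^{-\gamma}.\tag{18}$$

If $\gamma\le\beta$, take $\epsilon=1/2$. The sum of (17) and (18) is then $O(k^{-\gamma})$. If $\gamma>\beta$, let $k\to\infty$ and then $\epsilon\to0$, which gives $\limsup k^\beta\mathcal L^\star_{\rm var}\le P$. In both cases this is the required upper bound. ∎

### D.4 Proof of Proposition 4.8

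At fixed $d$, the second term of Theorem 4.5 is asymptotic to $A_dN^{1-\beta}\ell^{-\beta/2}$ as $N\to\infty$, for a constant $A_d>0$. Take $k=\lfloor\mathcal C/\log\mathcal C\rfloor$ and spend the rest of the budget on samples. Least squares then fails with probability
$$(1+o(1))A_d(\mathcal C/c_N)^{1-\beta}(\log\mathcal C)^{-\beta/2}.$$
Consider any allocation that does at least as well. It has $k\to\infty$, because failure is at least $\mathbb E(1-c_\delta R)_+^k$. It has $N\to\infty$ by Theorem 4.7, since the failure probability of least squares does not depend on $\theta^*$. Theorem 4.5 and $k\le\mathcal C/c_k$ then bound its failure probability below by $(1-o(1))A_dN^{1-\beta}(\log\mathcal C)^{-\beta/2}$. This forces $N\sim\mathcal C/c_N$ and gives the stated order.

For general learners, failure is nonincreasing in $k$, so Theorem 4.2 gives the lower bound $(1-o(1))P(\mathcal C/c_k)^{-\beta}$. For the upper bound, take $N=\lceil C\log^2\mathcal C\rceil$ with a large constant $C$, and spend the rest on attempts. Then $k\sim\mathcal C/c_k$ and $N\ge2N_\star(d,k)$, so Theorem 4.6 applies. ∎
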